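# A short convergence proof for an interior point method in function space with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Schiela's convergence theorem for Newton path-following in state constrained linear-quadratic optimal control. The hypotheses are the original ones: a well-posed state equation, a Slater point, a domain with the cone property, uniformly Hölder continuous slacks along the central path, a barrier of sufficiently high order, and a starting point near the path. States and controls then converge with error $O(\sqrt{\mu_k})$, where $\mu_k\to0$ are suitable barrier parameters. The proof rests on an $L_1$-bound for the barrier multipliers and one comparison estimate, which controls both the Newton step and the motion of the path.

**Keywords** Interior point methods in function space · Optimal control · State constraints

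**Mathematics Subject Classification** 90C51 · 49M15

## 1 Introduction

Barrier methods replace a state constrained control problem by a family of problems without inequality constraints. Their solutions form the central path. Convergence of this path does not by itself imply that Newton's method can follow it, because the regions of convergence shrink as the path approaches the bound. Schiela [7, Theorem 5] proved that it can be followed. Under the assumptions recalled below, there are parameters $\mu_k\to0$ for which the Newton iterates stay strictly feasible, and their states and controls converge with error $O(\sqrt{\mu_k})$.

Convergence of interior point algorithms in function space had been studied before for a primal-dual method [9], for mixed control-state constraints [4], and for a control reduced method [5]. Other work treats inexact steps [8], a self-concordant barrier for a smoothed constraint [3], and proximal-gradient inner iterations [1]. For the theorem considered here, the simplest proof we know of is the original one.

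That proof has two layers. The first is the theory of the central path in [6], which supplies optimality conditions via barrier subdifferentials, strict feasibility, an error estimate, and Lipschitz estimates in weighted norms. The second, in [7], inverts an unbounded saddle point operator, proves a perturbation lemma for the inverse, and extends the Newton map by density. It then compares the weighted norms at different parameters and selects each step through an auxiliary function.

Our purpose is to replace both layers by one short argument. We regard a Newton iterate and a neighboring point of the path as perturbations of the same linear system. In both cases the perturbation is bounded *pointwise* by a small multiple of the barrier multiplier, and the integral of this multiplier is bounded independently of $\mu$. One estimate therefore covers both, and the path can be followed in a fixed seminorm with an explicit parameter update. Barrier subdifferentials, weighted Lipschitz estimates, perturbation theory for unbounded operators and the comparison of norms all drop out. The weighted norm of [7] serves only to admit the same starting points.

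No result of [6,7] is assumed, but several ideas come from there. The statements of Propositions 1 and 2 and the cone argument for strict feasibility are from [6]. Lemma 2 is a form of the $L_1$–$L_\infty$ smoothing estimate in [7, Theorem 3], and (12) is the estimate of [7, Proposition 4]. Bounding multipliers by a Slater point, estimating errors by the duality gap, and centering before the parameter is reduced are classical devices of convex optimization, cf. [2].

The proof occupies Sects. 2–4. Section 5 is a supplement on the convergence of the adjoint states.

## 2 The optimal control problem

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $Y=C(\overline\Omega)$ with the maximum norm, and $U=L_2(Q)$ for a finite measure space $Q$. Given $y_d\in L_2(\Omega)$ and $\alpha>0$, we consider

$$
\min\ J(y,u):=\tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|_U^2\quad\text{s.t.}\quad Ay=Bu,\quad y\ge\underline y\ \text{ on }\overline\Omega. \tag{1}
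$$

**Assumption 1** $R$ is a reflexive Banach space, $A:Y\supset\operatorname{dom}A\to R$ is linear, densely defined, closed and bijective, and $B:U\to R$ is linear and continuous.

A state $y$ is *strictly feasible* if $y>\underline y$ on all of $\overline\Omega$.

**Assumption 2** We have $\underline y\in Y$, and $A\breve y=B\breve u$ for some control $\breve u$ and some strictly feasible $\breve y$.

By the closed graph theorem, $A^{-1}:R\to Y$ and $S:=A^{-1}B:U\to Y$ are continuous. We identify $U^*$ with $U$ and regard integrable functions as elements of $Y^*$. The reduced functional $j(u):=J(Su,u)\ge0$ has the gradient $j'(u)=\alpha u+S^*(Su-y_d)$, so

$$
\langle j'(u)-j'(v),u-v\rangle=\alpha\|u-v\|_U^2+\|S(u-v)\|_{L_2}^2. \tag{2}
$$

Thus $j$ is strongly convex. The feasible controls form a nonempty closed convex set, so (1) has a unique solution $(y_*,u_*)$.

## 3 Barrier regularization and the central path

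Fix exponents $q_1,\dots,q_m\ge1$. Their maximum $q$ is the *order* of the barrier. For $z,\mu>0$ let $l(z;\mu)$ be the sum of $m$ terms, the $i$th being $-\mu\ln z$ if $q_i=1$ and $\mu^{q_i}z^{1-q_i}/(q_i-1)$ otherwise. For $z\le0$ put $l(z;\mu)=\infty$. We write

$$
g(z;\mu):=-l'(z;\mu)=\sum_{i=1}^m\Big(\frac\mu z\Big)^{q_i},\qquad w(z;\mu):=l''(z;\mu)=\frac1z\sum_{i=1}^m q_i\Big(\frac\mu z\Big)^{q_i}. \tag{3}
$$

For all $z,a>0$,

$$
z\,g(z;\mu)\le a\,g(z;\mu)+a\,g(a;\mu). \tag{4}
$$

Indeed, the first term on the right suffices if $z\le a$. The second suffices if $z\ge a$, because $z\,g(z;\mu)$ is nonincreasing in $z$.

The barrier problem is

$$
\min_{u\in U}\ j_\mu(u):=j(u)+\int_\Omega l(Su-\underline y;\mu)\,dt. \tag{5}
$$

The function $l(\cdot\,;\mu)$ is convex and lower semicontinuous and has an affine minorant. Hence $j_\mu$ is strictly convex, coercive and, by Fatou's lemma, lower semicontinuous. It is finite at $\breve u$, so it has a unique minimizer $u(\mu)$. Set

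$$
y(\mu):=Su(\mu),\qquad z_\mu:=y(\mu)-\underline y,\qquad \lambda_\mu:=g(z_\mu;\mu),\qquad \psi(\mu):=\min_{\overline\Omega}z_\mu .
$$

Since the minimum in (5) is finite, $z_\mu>0$ almost everywhere. In particular $\psi(\mu)\ge0$.

### 3.1 Strict feasibility

**Assumption 3** $\Omega$ has the cone property: there is a cone $K$, the convex hull of the origin and a ball, such that for each $t\in\Omega$ some rigid motion maps $0$ to $t$ and $K$ into $\Omega$. Moreover, for some $0<\beta\le1$ and $\mu_0>0$ the slacks $z_\mu$, $0<\mu\le\mu_0$, are bounded in $C^\beta(\overline\Omega)$.

By the cone property $\partial\Omega$ has no points of Lebesgue density one. It is thus a null set, and integrals over $\Omega$ and $\overline\Omega$ agree.

From now on, Assumptions 1–3 hold and $q\ge d/\beta$.

**Proposition 1** *There is $M$ such that $\|\lambda_\mu\|_{L_1}\le M$ for all $\mu\in\,]0,\mu_0]$. On each interval $[\underline\mu,\mu_0]$ with $\underline\mu>0$, the function $\psi$ has a positive lower bound.*

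*Proof* Choose $\delta>0$ with $\breve z:=\breve y-\underline y\ge2\delta$. For $0<\tau<1$ let

$$
u^\tau:=(1-\tau)u(\mu)+\tau\breve u,\qquad z^\tau:=Su^\tau-\underline y\ge2\tau\delta .
$$

The convex function $\tau\mapsto j_\mu(u^\tau)$ is minimal at $0$ and differentiable on $]0,1[$, so its derivative is nonnegative there. Multiplying this derivative by $1-\tau$ and using the convexity of $j\ge0$, we get

$$
\int_\Omega g(z^\tau;\mu)(\breve z-z^\tau)\,dt\le\langle j'(u^\tau),\breve u-u^\tau\rangle\le j(\breve u).
$$

By (4) with $a=\delta$, the integrand is at least $\delta g(z^\tau;\mu)-\delta g(\delta;\mu_0)$. As $\tau\to0$, Fatou's lemma gives

$$
\|\lambda_\mu\|_{L_1}\le M:=j(\breve u)/\delta+|\Omega|\,g(\delta;\mu_0).
$$

Let $H>0$ be a common Hölder constant of the $z_\mu$. Integrating $\lambda_\mu\ge(\mu/z_\mu)^q$ over the cone at $t\in\Omega$ yields

$$
\mu^q\,\Phi(z_\mu(t))\le M,\qquad\text{where}\quad \Phi(a):=\int_K(a+H|\xi|^\beta)^{-q}\,d\xi . \tag{6}
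$$

Since $\beta q\ge d$, we have $\Phi(a)\uparrow\Phi(0)=\infty$ as $a\downarrow0$. So (6) keeps $z_\mu(t)$ away from zero, uniformly in $t\in\Omega$ and $\mu\in[\underline\mu,\mu_0]$. The bound extends to $\overline\Omega$ by continuity. □

### 3.2 Optimality conditions and convergence of the path

By Proposition 1, $y(\mu)$ is strictly feasible. Hence $j_\mu$ is differentiable at its minimizer, and $j'(u(\mu))=S^*\lambda_\mu$.

**Proposition 2** *There is $C$ such that $\|y(\mu)-y_*\|_\infty+\|u(\mu)-u_*\|_U\le C\sqrt\mu$ for all $\mu\in\,]0,\mu_0]$.*

*Proof* Optimality of $u_*$ gives $\langle j'(u_*),u(\mu)-u_*\rangle\ge0$. Using (2), then $y_*\ge\underline y$, and then (4) with $a=\mu$, we obtain

$$
\alpha\|u(\mu)-u_*\|_U^2\le\int_\Omega\lambda_\mu\,(y(\mu)-y_*)\,dt\le\int_\Omega\lambda_\mu z_\mu\,dt\le\mu\,(M+m|\Omega|).
$$

The estimate for the states follows from the continuity of $S$. □

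The algorithm works with pairs $x=(y,p)\in X:=Y\times R^*$. To such a pair we attach the control $u:=\alpha^{-1}B^*p$. We say that $x$ *has the multiplier* $\lambda\in Y$ if

$$
y-y_d+A^*p=\lambda,\qquad Ay-\alpha^{-1}BB^*p=0. \tag{7}
$$

By the definition of the adjoint, $A^*p=f$ is equivalent to $p=(A^{-1})^*f$. Also $S^*=B^*(A^{-1})^*$. The solutions of (7), together with their controls, are therefore exactly the solutions of

$$
j'(u)=S^*\lambda,\qquad y=Su,\qquad p=(A^{-1})^*(\lambda-y+y_d). \tag{8}
$$

With $u=u(\mu)$ and $\lambda=\lambda_\mu$ this defines the point $x(\mu)=(y(\mu),p(\mu))$ of the *central path*. It solves (7) with $\lambda=g(y-\underline y;\mu)$, which is the system $F(x;\mu)=0$ of [7].

## 4 Newton path-following

### 4.1 The Newton step

Let $X_{\rm sf}$ be the open set of all $x=(y,p)\in X$ with strictly feasible $y$, and write $z:=y-\underline y$. The only nonlinear term of $F$ is $g$. A Newton step from $x$ thus asks for a pair $x_+=(y_+,p_+)$ with the multiplier

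$$
\lambda_+=g(z;\mu)-w(z;\mu)\,(y_+-y). \tag{9}
$$

**Lemma 1** *For $x\in X_{\rm sf}$ and $\mu>0$ there is exactly one such pair $x_+=:N(x;\mu)$. It depends continuously on $(x,\mu)$.*

*Proof* Abbreviate $g=g(z;\mu)$ and $w=w(z;\mu)$. By (8), we have to find $u_+$ with

$$
\alpha u_++S^*\big((1+w)Su_+\big)=S^*(y_d+g+wy).
$$

The operator on the left is bounded on $U$ and coercive with constant $\alpha$. The operator and the right hand side depend continuously on $(y,\mu)$. Hence $u_+$ exists, is unique and depends continuously on $(y,\mu)$. By (8) the same holds for $x_+$. □

Being continuous on $X_{\rm sf}$, the map $N(\cdot\,;\mu)$ is the extended Newton step of [7].

### 4.2 A comparison estimate

We measure errors in state and control by the seminorm $|\cdot|_X$ below. The starting condition of [7] is expressed in its weighted version $\|\cdot\|_\mu$:

$$
|x|_X:=\|y\|_\infty+\sqrt\alpha\,\|u\|_U,\qquad \|x\|_\mu:=|x|_X+\big\|\sqrt{1+w(z_\mu;\mu)}\;y\big\|_{L_2}.
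$$

Put $\kappa:=\|S\|/\sqrt\alpha$.

**Lemma 2** *Let $0<\mu\le\mu_0$, and let $\tilde x=(\tilde y,\tilde p)$ have a multiplier of the form*

$$
\tilde\lambda=\lambda_\mu+f-\tilde w\,(\tilde y-y(\mu))\qquad\text{with } f,\tilde w\in Y,\ \tilde w\ge0 .
$$

*Then*

$$
|\tilde x-x(\mu)|_X+\big\|\sqrt{1+\tilde w}\,(\tilde y-y(\mu))\big\|_{L_2}\le(\kappa^2+2\kappa)\,\|f\|_{L_1}.
$$

*Proof* Let $e:=\tilde u-u(\mu)$, so that $Se=\tilde y-y(\mu)$. By (2) and (8),

$$
E^2:=\alpha\|e\|_U^2+\int_\Omega(1+\tilde w)(Se)^2\,dt=\int_\Omega f\,Se\,dt\le\|f\|_{L_1}\|Se\|_\infty .
$$

Since $\|Se\|_\infty\le\kappa E$, we get $E\le\kappa\|f\|_{L_1}$. The quantity to be estimated is at most $(\kappa+2)E$. □

We apply this lemma twice, each time with $f$ dominated by a multiple of $\lambda_\mu$.

**Proposition 3** *Fix $0<\rho<1$. There are constants $L,c_\omega>0$, with $c_\omega$ depending only on $\rho$, $q$ and $\kappa$, such that the following holds. For $0<\nu\le\mu\le\mu_0$,*

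$$
|x(\nu)-x(\mu)|_X\le L\,(1-\nu/\mu). \tag{10}
$$

*If $0<\mu\le\mu_0$ and $x\in X$ satisfies $\|y-y(\mu)\|_\infty\le\rho\psi(\mu)$, then $x\in X_{\rm sf}$, and $x_+=N(x;\mu)$ satisfies*

$$
|x_+-x(\mu)|_X\le \frac{L}{\psi(\mu)^2}\,|x-x(\mu)|_X^2, \tag{11}
$$

$$
\|x_+-x(\mu)\|_\mu\le\frac{c_\omega}{2\psi(\mu)}\,\|x-x(\mu)\|_\mu^2 . \tag{12}
$$

*Proof* Lemma 2 applies to $\tilde x=x(\nu)$ with

$$
f=g(z_\mu;\nu)-g(z_\mu;\mu),\qquad \tilde w=\int_0^1w\big(z_\mu+\tau(z_\nu-z_\mu);\nu\big)\,d\tau .
$$

By (3) and Bernoulli's inequality, $|f|\le q(1-\nu/\mu)\lambda_\mu$. Since $\|\lambda_\mu\|_{L_1}\le M$, this proves (10).

Next let $h:=y-y(\mu)$. Then $|h|\le\rho z_\mu$, so $z=z_\mu+h>0$. By (9), Lemma 2 applies to $\tilde x=x_+$ with

$$
f=g(z;\mu)-g(z_\mu;\mu)+w(z;\mu)h,\qquad \tilde w=w(z;\mu)\ge2^{-q-1}w(z_\mu;\mu).
$$

Here $-f$ is the remainder of the first order Taylor expansion of $g$ at $z$, evaluated at $z_\mu$. All intermediate points are at least $(1-\rho)z_\mu$, so (3) gives

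$$
|f|\le\tfrac12q(q+1)(1-\rho)^{-q-2}\,\lambda_\mu\,(h/z_\mu)^2 .
$$

Consequently

$$
\|x_+-x(\mu)\|_\mu\le c(\rho,q,\kappa)\int_\Omega\lambda_\mu\,(h/z_\mu)^2\,dt .
$$

The integral is at most $M\|h\|_\infty^2/\psi(\mu)^2$, which proves (11). Because $\lambda_\mu/z_\mu\le w(z_\mu;\mu)$, it is also at most $\psi(\mu)^{-1}\int_\Omega w(z_\mu;\mu)h^2\,dt$, which proves (12). □

### 4.3 Convergence of the path-following algorithm

**Algorithm 1** Start from $\mu_0$ and $x_0\in X_{\rm sf}$. For $k=0,1,\dots$ compute $x_{k+1}:=N(x_k;\mu_k)$ and choose $\mu_{k+1}>0$.

Let $0<\rho<1$, and let $c_\omega>0$ be *any* constant for which (12) holds. The starting radius of [7] is

$$
r(\mu):=\min\{\rho\psi(\mu),\ c_\omega^{-1}\psi(\mu),\ \sqrt\mu\,\}.
$$

**Theorem 1** (Schiela [7, Theorem 5]) *Let Assumptions 1–3 hold, let $q\ge d/\beta$, and let $x_0\in X_{\rm sf}$ satisfy $\|x_0-x(\mu_0)\|_{\mu_0}\le r(\mu_0)$. Then the parameters can be chosen so that $\mu_k\to0$, all iterates of Algorithm 1 lie in $X_{\rm sf}$, and, with $u_k=\alpha^{-1}B^*p_k$,*

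$$
\|y_k-y_*\|_\infty+\|u_k-u_*\|_U\le C\sqrt{\mu_k}\qquad\text{for all }k\ge0. \tag{13}
$$

*The constant $C$ is independent of $k$ and $x_0$.*

*Proof* Put

$$
s(\mu):=\min\{\psi(\mu),\sqrt\mu\,\},\qquad \varepsilon:=\min\Big\{\frac1{8L},\ \frac{\rho}{2\sqrt{\mu_0}}\Big\},
$$

so that $\varepsilon s(\mu)\le\rho/2$ on $]0,\mu_0]$.

*Centering.* At first keep $\mu_k=\mu_0$. By (12) and the definition of $r$, each step at least halves $\|x_k-x(\mu_0)\|_{\mu_0}$, and the iterates stay in $X_{\rm sf}$. So for some index $k=n$,

$$
|x_k-x(\mu_k)|_X<\varepsilon\,s(\mu_k)^2. \tag{14}
$$

*Continuation.* For $k\ge n$ set

$$
\mu_{k+1}:=\big(1-\varepsilon^2s(\mu_k)^2\big)\,\mu_k\ \ge\ \tfrac34\mu_k. \tag{15}
$$

We show that (14) persists. Suppose it holds for $k$, and write $s=s(\mu_k)$. Since $\varepsilon s^2\le\rho\psi(\mu_k)$, Proposition 3 applies. In particular $x_k\in X_{\rm sf}$. As $L\varepsilon\le1/8$, the estimates (11) and (10) give

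$$
|x_{k+1}-x(\mu_k)|_X<\tfrac18\varepsilon s^2,\qquad |x(\mu_{k+1})-x(\mu_k)|_X\le\tfrac18\varepsilon s^2. \tag{16}
$$

The second bound is less than $s/2$, so $\psi(\mu_{k+1})\ge\psi(\mu_k)-s/2\ge s/2$. With (15) we get $s(\mu_{k+1})\ge s/2$. Adding the two bounds in (16) now yields

$$
|x_{k+1}-x(\mu_{k+1})|_X<\tfrac14\varepsilon s^2\le\varepsilon\,s(\mu_{k+1})^2,
$$

which is (14) for $k+1$.

*Convergence.* The sequence $\mu_k$ is nonincreasing. If it had a positive lower bound, then so would $s(\mu_k)$, by Proposition 1, and (15) would force geometric decay. Hence $\mu_k\to0$. In both phases $|x_k-x(\mu_k)|_X\le\sqrt{\mu_k}$, so (13) follows from Proposition 2. □

*Remark 1* The parameters can also be taken strictly decreasing from the start. The proof needs only finitely many strict inequalities from the centering phase: $\min(y_k-\underline y)>0$ and $|x_k-x(\mu_k)|_X<\sqrt{\mu_k}$ for $1\le k\le n$, and (14) for $k=n$. By Lemma 1 and (10), they remain true for $\mu_0>\mu_1>\dots>\mu_n$ sufficiently close to $\mu_0$.

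*Remark 2* If $q>d/\beta$, the rule (15) yields a rate. Let $\gamma:=q/(q-d/\beta)$. Restricting the integral in (6) to $a^{1/\beta}K$ gives $\Phi(a)\ge c\,a^{d/\beta-q}$ for $0<a\le1$. Hence $s(\mu)\ge c'\mu^\gamma$, and (15) implies $\mu_{k+1}^{-2\gamma}\ge\mu_k^{-2\gamma}+2\gamma(\varepsilon c')^2$ for $k\ge n$. Thus $\mu_k=O(k^{-1/(2\gamma)})$. We do not claim that this rate is sharp.

## 5 Convergence of the adjoint states

The theorem in [7] also calls the sequence $x_k$ convergent. Its proof establishes this for $y_k$ and $B^*p_k$, that is, with respect to $|\cdot|_X$. For completeness we exhibit a limit in this sense and discuss convergence in the norm of $X$.

**Proposition 4** *For the iterates constructed in Theorem 1, the sequence $p_k$ is bounded in $R^*$. It has weak accumulation points, and each of them, $p_*$, satisfies $|x_k-(y_*,p_*)|_X\to0$. If $B$ has dense range and $A^{-1}$ is compact, then $x_k$ converges in the norm of $X$.*

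*Proof* Let $k\ge n$. By (14) and (16), both $y_k$ and $y_{k+1}$ are within $\rho\psi(\mu_k)$ of $y(\mu_k)$. By (3) and (9), the multiplier of $x_{k+1}$ therefore satisfies $|\lambda_+|\le c(\rho,q)\lambda_{\mu_k}$. So (8) and Proposition 1 show that the $p_{k+1}$ are the images under $(A^{-1})^*$ of a bounded sequence in $Y^*$.

Weak accumulation points exist by reflexivity, and (13) gives $\alpha^{-1}B^*p_*=u_*$ for each of them. Thus $|x_k-(y_*,p_*)|_X\to0$. If $B$ has dense range, then $B^*$ is injective and $p_*$ is unique. If $A^{-1}$ is also compact, then so is its adjoint, and $p_k\to p_*$ in norm. □

Both additional conditions hold for the elliptic problem in [7, Sect. 2.3]. Under Assumptions 1–3 alone, norm convergence of $p_k$ can fail for every choice of parameters that satisfies the conclusion of Theorem 1.

*Example 1* Let $\Omega=\,]0,1[$, and for $i\ge0$ let $\chi_i$ be the hat function of height one on $[2^{-i-1},2^{-i}]$. Let $R\subset Y$ be the image of $H^1(\Omega)\times\ell_2$ under $(v,a)\mapsto v+\sum_ia_i\chi_i$, with the quotient norm. This is a Hilbert space in which $\chi_i\rightharpoonup0$. Let $A$ be the identity on $\operatorname{dom}A=R$, let $U=\mathbb R$, and let $Bu$ be the constant function $u$. Take $\alpha=1$, $y_d=-1$, $\underline y(t)=-t$ and $l(z;\mu)=\mu^2/z$. Then $u_*=0$. Assumptions 1–3 hold with $\beta=1$, because $z_\mu(t)=u(\mu)+t$ and $j(u(\mu))\le j(1)+\mu_0^2$.

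Consider any strictly feasible run with $u_k\to0$. For $k\ge1$ we have $y_k=u_k>0$, so $u_{k+1}<u_k\le1$ infinitely often. For such $k$, (9) gives $g\le\lambda_+\le3g$ with $g=\mu_k^2/(u_k+t)^2$. By (8),

$$
1\le j'(u_{k+1})=\int_0^1\lambda_+\,dt\le3\mu_k^2/u_k .
$$

Hence $\lambda_+\ge1/(12u_k)$ on $[0,u_k]$. Choosing $i$ with $u_k/2<2^{-i}\le u_k$, we find

$$
\langle p_{k+1},\chi_i\rangle=\int_0^1(\lambda_+-u_{k+1}-1)\chi_i\,dt\ge\frac1{96}-\frac{u_k}2 .
$$

Since $i\to\infty$ along these indices and $\chi_i\rightharpoonup0$, the sequence $p_k$ has no limit in the norm of $R^*$.

## 6 Conclusion

The convergence theorem of [7] follows, under its original hypotheses, from one a-priori bound and one comparison estimate. The $L_1$-bound on the barrier multipliers gives convergence of the central path and, with Hölder continuity and the cone property, its strict feasibility. Through Lemma 2 the same bound controls the Newton step and the change of parameter. The resulting update is explicit but conservative, and we have not addressed the pointwise damping and adaptive step size control that make the method of [7] efficient in practice.
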